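\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,latexsym,amsmath,amsfonts,amsthm}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center} \Large\bf
Differential Christoffel-Darboux formulas of mixed type and a reduced
Riemann-Hilbert problem for non-intersecting Brownian motions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Daems and Kuijlaars expressed the kernel for multiple orthogonal polynomials
of mixed type, with families of $p$ and $q$ weights, through a Riemann-Hilbert
problem of size $p+q$. This gives a Christoffel-Darboux formula with $p+q$
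terms. We extend their theorem by showing that finitely many point masses can
be added to one family without increasing the size, at points where the other
family is analytic and non-zero. For non-intersecting Brownian motions with $p$
starting points and $q$ endpoints, we obtain the whole space-time correlation
kernel from one time independent Riemann-Hilbert problem of size $\min(p,q)$.
For weights that are exponentials of polynomials, we also find the least
positive number of terms in a Christoffel-Darboux formula in which
multiplication by $x$ is replaced by an arbitrary differential operator,
provided that the multi-indices are normal and large compared with its order.
This number is the smaller of $p+q$ and the minimal valency of a graph attached
to the weights. For Brownian motions it is $\min(p,q)$.
\end{abstract}

\section{Introduction}

The Christoffel-Darboux kernel of orthogonal polynomials can be read off from
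the $2\times 2$ Riemann-Hilbert problem of Fokas, Its and Kitaev \cite{FIK}.
The same holds for multiple orthogonal polynomials, at the cost of one more row
and column for each new weight \cite{VAGK,BK,DK1}. Daems and Kuijlaars
\cite{DK} treated polynomials of mixed type, which involve two families
$w_{1,1},\ldots,w_{1,p}$ and $w_{2,1},\ldots,w_{2,q}$. Their main result
\cite[Theorem 4.3]{DK} gives the kernel $K$ in terms of a Riemann-Hilbert
problem of size $p+q$, and it implies that
\begin{align}\label{DKformula}
 (x-y)K(x,y)=\sum_{j=1}^p Q_j(x)\widetilde Q_j(y)
 -\sum_{l=1}^q Q_{p+l}(x)\widetilde Q_{p+l}(y),
\end{align}
where $Q_i$ and $\widetilde Q_i$ are linear forms of mixed type. For Gaussian
weights, $K$ is the correlation kernel at one fixed time of non-intersecting
Brownian motions with $p$ starting points and $q$ endpoints.

The theorem has since been related to integrable hierarchies \cite{AvMV,AFM}
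and extended to general weight matrices and to ratios of characteristic
polynomials \cite{De1}. An alternative to (\ref{DKformula}) is given in
\cite{AM}. The Riemann-Hilbert problem keeps its size $p+q$ in this line of
work, and also in the asymptotic studies \cite{DKV,DeK,DKZ}. When one family is
a single weight, the kernel can be reduced to ordinary orthogonal polynomials
\cite{Baik,GKM}, but one then has to invert a matrix whose size grows with the
multi-index.

There are signs that $p+q$ is too large for Brownian motions. For $p=1$ the
kernel is a double integral with a scalar integrand, whatever $q$ is
\cite{BH,Jo1,TW2}, and Claeys and Zhang \cite{CZ} have such integrals for
ensembles of derivative type. The tacnode kernel, which is a scaling limit of
the case $p=q=2$, has a derivative of rank two \cite{De2}, and Liechty and Wang
\cite{LW} obtained its $4\times 4$ Riemann-Hilbert matrix as an integral
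transform of a $2\times 2$ one. For linear differential systems, changes of
size of this kind are known as Harnad duality \cite{Ha,Bo2}. In this paper we
carry out the reduction for every $p$ and $q$ and every finite number of paths,
and we determine how far the number of terms in (\ref{DKformula}) can be
lowered.

We begin by extending the theorem of Daems and Kuijlaars. In section 2 we add
to the second family finitely many point masses and their derivatives, at
points where the first family is analytic and $w_{1,1}\neq 0$. If these were
counted as weights, each point would need a row and a column of its own. We
show in sections 3 and 4 that they need none. The case without point masses is
\cite[Theorem 4.3]{DK}. In the opposite case the second family consists of
point masses only, and the problem has size $p$.

In section 5 we consider weights that are exponentials of polynomials. The
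left-hand side of (\ref{DKformula}) is the kernel of the commutator of $K$ with
multiplication by $x$, and we replace this multiplication by a differential
operator $L$. We attach to the weights a graph with $p+q$ vertices and minimal
valency $\kappa$. Some operator of order at most one gives a formula with at
most
\[ \mu=\min(p+q,\kappa) \]
terms. Our main result on these formulas, Theorem \ref{thm:lower}, is the
matching lower bound. Let $L$ be non-constant, of order at most $r$ and with
arbitrary smooth coefficients, and let the multi-indices be normal with all
entries at least $r+\mu$. Then the formula has at least $\mu$ terms, unless $L$
commutes with $K$. The latter is possible for exactly five graphs.

In section 6 we turn to Brownian motions, where the endpoints play the role of
the point masses. We express the correlation kernel at all pairs of times as a
double integral built from one Riemann-Hilbert problem of size $\min(p,q)$. For
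two starting points and any number of endpoints this is the problem of Fokas,
Its and Kitaev on a circle. For large multiplicities, the lower bound shows
that the size cannot be reduced further by an integral transform of the same
type. Table \ref{table} compares these results with those of \cite{DK}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|p{4.8cm}|p{3.6cm}|p{4.8cm}|}\hline
Setting & Daems and Kuijlaars & This paper \\ \hline\hline
General weights & size $p+q$, no point masses &
size $p+q$, with point masses as in section 2 (Theorem \ref{thm:kernel})\\ \hline
Exponentials of polynomials & $p+q$ terms &
$\min(p+q,\kappa)$ terms, optimal for large multi-indices
(Theorems \ref{thm:upper} and \ref{thm:lower})\\ \hline
Brownian motions from $p$ points to $q$ points & size $p+q$, one time &
size $\min(p,q)$, all times (Theorem \ref{thm:BM})\\ \hline
\end{tabular}
\end{center}
\caption{Size of the Riemann-Hilbert problem and number of terms in the
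Christoffel-Darboux formula, for normal multi-indices.}\label{table}
\end{table}

\section{Mixed type orthogonality with point masses}

\subsection{The two spaces}

Let $p\geq 1$ and $q\geq 0$. Let $\vec w_1=(w_{1,1},\ldots,w_{1,p})$ and
$\vec w_2=(w_{2,1},\ldots,w_{2,q})$ be row vectors of non-negative functions on
$\mathbb R$ such that every product $w_{1,j}w_{2,l}$ has finite moments of all
orders. Let $B$ be a monic polynomial with real zeros, possibly $B=1$. We
assume that the $w_{1,j}$ are analytic near each zero $b$ of $B$ and that
$w_{1,1}(b)\neq 0$. Let $\vec n=(n_1,\ldots,n_p)$ and $\vec m=(m_1,\ldots,m_q)$
be multi-indices with positive entries, whose sums $|\vec n|$ and $|\vec m|$
satisfy
\[ n=|\vec n|=|\vec m|+\deg B. \]

We denote by $F$ the complex span of the $n$ functions
\begin{align}\label{basisF}
 x^k w_{1,j}(x),\qquad 0\leq k<n_j,\quad j=1,\ldots,p,
\end{align}
and by $G$ the complex span of the $n$ functionals
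\begin{align}
 &h\mapsto\int h(y)y^k w_{2,l}(y)\,dy,\qquad 0\leq k<m_l,\quad l=1,\ldots,q,
 \label{basisG1}\\
 &h\mapsto h^{(k)}(b),\qquad B(b)=0,\quad
 0\leq k<\mbox{multiplicity of } b. \label{basisG2}
\end{align}
A test function is a function $h$ that is analytic near the zeros of $B$ and
for which the integrals (\ref{basisG1}) converge absolutely. We write
$\langle h,\psi\rangle$ for the value of $\psi\in G$ at $h$.

\begin{definition}
The data are \textbf{normal} if the $n\times n$ matrix of values of the
functionals (\ref{basisG1})--(\ref{basisG2}) at the functions (\ref{basisF}) is
invertible.
\end{definition}

Normality is assumed throughout the paper. For $B=1$ it is the condition of
\cite{DK} that both spaces have dimension $n$ and $F\cap G^\perp=\{0\}$.

\subsection{The projection and the linear forms}

Choose bases $\phi_1,\ldots,\phi_n$ of $F$ and $\psi_1,\ldots,\psi_n$ of $G$
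with $\langle\phi_j,\psi_k\rangle$ equal to $1$ for $j=k$ and $0$ otherwise.
The projection onto $F$ parallel to $G^\perp$ is
\[ Kh=\sum_{k=1}^n\langle h,\psi_k\rangle\,\phi_k. \]
For fixed $x$, the functional $h\mapsto (Kh)(x)$ is the only element of $G$
that agrees on $F$ with evaluation at $x$.

For $j=1,\ldots,p$ we put $Q_j=(I-K)(x^{n_j}w_{1,j})$. For $l=1,\ldots,q$ we
let $Q_{p+l}$ be the element of $F$ with
$\int Q_{p+l}(y)y^{m_l-1}w_{2,l}(y)\,dy=1$ on which all other functionals
(\ref{basisG1})--(\ref{basisG2}) vanish.

If $B=1$, we regard $G$ as a space of functions. Then $K$ has the kernel
$K(x,y)=\sum_k\phi_k(x)\psi_k(y)$, and we write $K^*$ for the projection onto
$G$ with kernel $K(y,x)$. The remaining forms in (\ref{DKformula}) are defined
with the families interchanged. Thus
$\widetilde Q_{p+l}=(I-K^*)(y^{m_l}w_{2,l})$, and $\widetilde Q_j$ is the
element of $G$ for which $\langle f,\widetilde Q_j\rangle$ is the coefficient
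of $x^{n_j-1}w_{1,j}$ in $f$, for every $f\in F$.

\section{The Riemann-Hilbert problem}

Let $W=\vec w_1^{\,T}\vec w_2$, which is a $p\times q$ matrix. We look for a
$(p+q)\times(p+q)$ matrix valued function $Y$ with the following properties.
\begin{enumerate}
\item[(1)] $Y$ is analytic in $\mathbb C\setminus\mathbb R$.
\item[(2)] On the real line,
$Y_+=Y_-\begin{bmatrix} I_p & W\\ 0& I_q\end{bmatrix}$.
\item[(3)] As $z\to\infty$,
\[ Y(z)=\bigl(I_{p+q}+O(1/z)\bigr)
 \diag\bigl(z^{n_1},\ldots,z^{n_p},z^{-m_1},\ldots,z^{-m_q}\bigr). \]
\item[(4)] As $z$ tends to a zero of $B$,
$Y(z)\begin{bmatrix}\vec w_1(z)&\vec 0\end{bmatrix}^T=O(B(z))$.
\end{enumerate}
Conditions (1)--(3) are those of \cite{DK}, except that the exponents in (3)
add up to $\deg B$. If $W$ is smooth and rapidly decreasing, then (1)--(3), the
Sokhotsky-Plemelj formula and Liouville's theorem give
\begin{align}\label{factorE}
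 Y(z)=E(z)\begin{bmatrix} I_p&\widehat W(z)\\ 0&I_q\end{bmatrix},\qquad
 \widehat W(z)=\frac{1}{2\pi i}\int\frac{W(y)}{y-z}\,dy,
\end{align}
with a polynomial matrix $E$. To avoid regularity assumptions, we take
(\ref{factorE}) as the meaning of (1) and (2), and we impose (3) along the
imaginary axis. The first $p$ columns of $Y$ and $E$ coincide, and $Y=E$ if
$q=0$.

\begin{theorem}\label{thm:RH}
The problem {\rm (1)--(4)} has a unique solution, and
\[ Y(x)\begin{bmatrix}\vec w_1(x)&\vec 0\end{bmatrix}^T
 =\bigl(Q_1(x),\ldots,Q_p(x),-2\pi i\,Q_{p+1}(x),\ldots,
 -2\pi i\,Q_{p+q}(x)\bigr)^T. \]
\end{theorem}

\begin{proof}
We argue row by row, as in \cite[Theorem 3.1]{DK}. Let the polynomials
$A_1,\ldots,A_p$ be the first $p$ entries of a row, and put
$Q=\sum_j A_jw_{1,j}$. By (\ref{factorE}), the entry in column $p+l$ is the sum
of an arbitrary polynomial and of
\[ \frac{1}{2\pi i}\int\frac{Q(y)w_{2,l}(y)}{y-z}\,dy\sim
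 -\frac{1}{2\pi i}\sum_{k\geq 0}z^{-k-1}\int Q(y)y^kw_{2,l}(y)\,dy. \]
Condition (3) forces that polynomial to be zero. For row $j\leq p$, it then
says that $A_j$ is monic of degree $n_j$, that $\deg A_i<n_i$ for $i\neq j$,
and that the functionals (\ref{basisG1}) vanish on $Q$. For row $p+l$, it says
that $\deg A_i<n_i$ for all $i$, that
$\int Q(y)y^{m_l-1}w_{2,l}(y)\,dy=-2\pi i$, and that the other functionals
(\ref{basisG1}) vanish on $Q$. Condition (4) says that the functionals
(\ref{basisG2}) vanish on $Q$. By normality each of these linear systems has
exactly one solution, and it gives the stated form $Q$.
\end{proof}

Near a zero of $B$, let $T(z)$ be the identity matrix of size $p+q$ with its
first column replaced by
\begin{align}\label{defT}
 \frac{1}{w_{1,1}(z)B(z)}\begin{bmatrix}\vec w_1(z)&\vec 0\end{bmatrix}^T.
\end{align}

\begin{lemma}\label{lem:det}
We have $\det Y=\det E=B$. Near each zero of $B$, the matrix $ET$ and its
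inverse are analytic.
\end{lemma}

\begin{proof}
By (4), $ET$ is analytic near each zero of $B$. Since $\det T=1/B$, the
polynomial $\det E$ is divisible by $B$. By (3) it is monic of degree
$|\vec n|-|\vec m|=\deg B$. Hence $\det E=B$ and $\det(ET)=1$.
\end{proof}

\section{The kernel}

The projection $K$ is the sum of an integral, which has the same form as in
\cite{DK}, and of residues at the zeros of $B$.

\begin{theorem}\label{thm:kernel}
Let the data be as in section 2 and normal. Then the last $q$ rows of $Y^{-1}$
are polynomials. For every test function $h$ and every real $x$ with
$B(x)\neq 0$,
\begin{align}
 (Kh)(x)={}&\int\frac{h(y)}{2\pi i(x-y)}
 \begin{bmatrix}\vec 0&\vec w_2(y)\end{bmatrix}Y^{-1}(y)Y(x)
 \begin{bmatrix}\vec w_1(x)&\vec 0\end{bmatrix}^T dy \nonumber\\
 &+\sum_{B(b)=0}\Res_{z=b}\,\frac{h(z)}{w_{1,1}(z)(x-z)}
 \begin{bmatrix}1&0&\cdots&0\end{bmatrix}E^{-1}(z)Y(x)
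 \begin{bmatrix}\vec w_1(x)&\vec 0\end{bmatrix}^T. \label{kernelY}
\end{align}
\end{theorem}

\begin{proof}
Near a zero of $B$ we have $E^{-1}=T(ET)^{-1}$, and the last $q$ rows of $T$
are constant. By Lemma \ref{lem:det} the last $q$ rows of the rational matrix
$E^{-1}$ therefore have no poles. They are also the last $q$ rows of $Y^{-1}$.

Fix $x$ and consider the rational column vector
\[ v(z)=\frac{1}{x-z}\,E^{-1}(z)E(x)
 \begin{bmatrix}\vec w_1(x)&\vec 0\end{bmatrix}^T. \]
Let $v_1$ be its first entry, $v^{(1)}$ the vector of its first $p$ entries and
$v^{(2)}$ the vector of its last $q$ entries. The right-hand side of
(\ref{kernelY}) equals
\[ \Lambda(h)=\frac{1}{2\pi i}\int h(y)\,\vec w_2(y)v^{(2)}(y)\,dy
 +\sum_{B(b)=0}\Res_{z=b}\frac{h(z)v_1(z)}{w_{1,1}(z)}. \]
By section 2.2 we have to show that (a) $\Lambda\in G$, and (b)
$\Lambda(h)=h(x)$ for $h\in F$.

(a) The residue of $v$ at $z=x$ is
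$-\begin{bmatrix}\vec w_1(x)&\vec 0\end{bmatrix}^T$, so $v^{(2)}$ is a vector
of polynomials. Row $p+l$ of $Y^{-1}$ is $O(z^{m_l})$, and so the $l$th entry
of $v^{(2)}$ has degree less than $m_l$. Thus the integral in $\Lambda$ is a
combination of the functionals (\ref{basisG1}). Near a zero $b$ of $B$, the
vector $v$ is $T$ times an analytic vector. By (\ref{defT}),
\begin{align}\label{polar}
 Bv_1\quad\mbox{and}\quad v^{(1)}-\frac{v_1}{w_{1,1}}\,\vec w_1^{\,T}
 \qquad\mbox{are analytic at } b.
\end{align}
The first of these facts shows that the residues in $\Lambda$ are combinations
of the functionals (\ref{basisG2}).

(b) Let $h=\vec A\,\vec w_1^{\,T}$, where $\vec A=(A_1,\ldots,A_p)$ and
$\deg A_j<n_j$. The first $p$ rows of $Y^{-1}$ are
$\begin{bmatrix}I_p&-\widehat W\end{bmatrix}E^{-1}$, and the $j$th of them is
$O(z^{-n_j})$. Hence
\[ \vec A(z)v^{(1)}(z)-\vec A(z)\widehat W(z)v^{(2)}(z)=O(z^{-2}) \]
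as $z\to\infty$ along the imaginary axis. We compute the coefficient of
$z^{-1}$ on the left. The first term is rational and contributes the sum of its
residues. The product $\vec A\,\widehat Wv^{(2)}$ differs by a polynomial from
the Cauchy transform of $\vec A\,Wv^{(2)}=h\,\vec w_2v^{(2)}$. We obtain
\[ -h(x)+\sum_{B(b)=0}\Res_{z=b}\vec A(z)v^{(1)}(z)
 +\frac{1}{2\pi i}\int h(y)\,\vec w_2(y)v^{(2)}(y)\,dy=0. \]
By (\ref{polar}), $\vec Av^{(1)}$ and $hv_1/w_{1,1}$ have the same residue at
each $b$. So $\Lambda(h)=h(x)$.
\end{proof}

\begin{remark}
For $B=1$ the residues are absent, and (\ref{kernelY}) is
\cite[Theorem 4.3]{DK}. For $q=0$ the integral is absent. Then $Y$ is Mahler's
matrix of multipoint Hermite-Pad\'e approximants, for which $\det Y=B$ is
classical \cite{Ma}. Condition (4) is of the kind that defines a Schlesinger
transformation; see \cite{BC} for the use of these in the theory of point
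processes.
\end{remark}

\section{Differential Christoffel-Darboux formulas}

\subsection{The graph of the weights}

In this section $B=1$ and $p,q\geq 1$, and we put $N=p+q$. Every weight is the
exponential of a real polynomial, every product $w_{1,j}w_{2,l}$ is integrable,
and no two weights of the same family are proportional. To treat the families
together we write
\[ \omega_j=w_{1,j},\quad \nu_j=n_j\quad(1\leq j\leq p),\qquad
 \omega_{p+l}=1/w_{2,l},\quad \nu_{p+l}=-m_l\quad(1\leq l\leq q). \]
Then $\sum_i\nu_i=0$, and $c_i=\omega_i'/\omega_i$, $i=1,\ldots,N$, are
distinct real polynomials. We put $\partial=d/dx$ and $D_i=\partial-c_i$.

\begin{definition}
The \textbf{graph of the weights} has vertices $1,\ldots,N$, and
$\delta_{ij}=\deg(c_i-c_j)$ edges between $i$ and $j$ for $i\neq j$. We put
\[ \kappa_i=\sum_{j\neq i}\delta_{ij},\qquad \kappa=\min_i\kappa_i,\qquad
 \mu=\min(N,\kappa). \]
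The graph is \textbf{exceptional} if it has no multiple edges and is a
triangle, a square, or a star with one, two or three leaves.
\end{definition}

Boalch \cite{Bo1,Bo2} attaches the same graphs to irregular singular points. We
need two properties. For distinct vertices $i,j,k$,
\begin{align}\label{ultra}
 \delta_{ij}\leq\max(\delta_{ik},\delta_{jk}).
\end{align}
Also, $\delta_{ij}$ is odd if $i$ and $j$ are in different families, because
$w_{1,j}w_{2,l}$ is integrable. In particular $\mu\geq 1$.

Let $L=\sum_k\ell_k(x)\partial^k$ be a differential operator with smooth
complex coefficients on an open interval $J$, and let
$L^*=\sum_k(-\partial)^k\ell_k(x)$ be its formal transpose. We denote by $R(L)$
the least number $R\geq 0$ for which there is an identity
\begin{align}\label{defR}
 (L_x-L^*_y)K(x,y)=\sum_{k=1}^R f_k(x)g_k(y),\qquad x,y\in J,
\end{align}
with arbitrary functions $f_k$ and $g_k$. Formula (\ref{DKformula}) says that
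$R(x)\leq N$. If $R(L)=0$ we say that $L$ commutes with $K$. We call $L$
constant if it is multiplication by a constant.

\subsection{Formulas of first order}

The splitting (\ref{split}) below is standard. It underlies the differential
identities of \cite{TW1,Wi} for orthogonal polynomials and those of \cite{BEH}
for biorthogonal polynomials.

\begin{lemma}\label{lem:rank}
We have
\begin{align}\label{rank}
 R(L)\geq\dim\,(LF+F)/F+\dim\,(L^*G+G)/G.
\end{align}
If $L$ has polynomial coefficients, then equality holds and
\begin{align}\label{split}
 (L_x-L_y^*)K(x,y)=\sum_{k=1}^n\bigl((I-K)L\phi_k\bigr)(x)\,\psi_k(y)
 -\sum_{k=1}^n\phi_k(x)\,\bigl((I-K^*)L^*\psi_k\bigr)(y).
\end{align}
\end{lemma}

\begin{proof}
The functions in $F$ and $G$ are analytic, so restriction to $J$ is injective
on these spaces. The number $R(L)$ is the rank of the tensor
$\sum_k(L\phi_k\otimes\psi_k-\phi_k\otimes L^*\psi_k)$. Extend the $\phi_k$ and
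the $\psi_k$ to bases of $LF+F$ and $L^*G+G$. The tensor then has a block
matrix $\left[\begin{smallmatrix} *&M_2\\ M_1&0\end{smallmatrix}\right]$, and
the ranks of $M_1$ and $M_2$ are the two dimensions in (\ref{rank}). This gives
the inequality.

For polynomial coefficients, integration by parts gives
$\langle L\phi_j,\psi_k\rangle=\langle\phi_j,L^*\psi_k\rangle$. Hence
$\sum_kKL\phi_k\otimes\psi_k=\sum_k\phi_k\otimes K^*L^*\psi_k$, which proves
(\ref{split}). Since $I-K$ vanishes on $F$ and $I-K^*$ vanishes on $G$,
(\ref{split}) gives the reverse inequality.
\end{proof}

\begin{theorem}\label{thm:upper}
For every vertex $i$, the function
\begin{align}\label{firstorder}
 \bigl(\partial_x+\partial_y-c_i(x)+c_i(y)\bigr)K(x,y)
\end{align}
is a sum of at most $\kappa_i$ products $f(x)g(y)$. It determines $K$ among all
functions $\sum_{j,l}P_{jl}(x,y)w_{1,j}(x)w_{2,l}(y)$ with polynomials
$P_{jl}$. In particular $1\leq R(D_i)\leq\kappa_i$.
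\end{theorem}

\begin{proof}
The function (\ref{firstorder}) is the left-hand side of (\ref{split}) for
$L=D_i$. For a polynomial $A$,
\[ D_i(Aw_{1,j})=\bigl(A'+(c_j-c_i)A\bigr)w_{1,j},\qquad
 D_i^*(Aw_{2,l})=\bigl(-A'+(c_{p+l}-c_i)A\bigr)w_{2,l}. \]
So the degree rises by $\delta_{ij}$ at a vertex $j\neq i$, and it does not
rise at $i$. Lemma \ref{lem:rank} gives $R(D_i)\leq\kappa_i$.

The operator in (\ref{firstorder}) acts on $P_{jl}$ as
$\partial_x+\partial_y$ plus multiplication by the non-zero polynomial
$(c_j-c_i)(x)-(c_{p+l}-c_i)(y)$. By comparing total degrees we see that this
map is injective. The products $w_{1,j}(x)w_{2,l}(y)$ are linearly independent
over the polynomials, and the remaining claims follow.
\end{proof}

\subsection{Operators that commute with the kernel}

Let $L\neq 0$ have polynomial coefficients. Then so does
$L_i=\omega_i^{-1}L\,\omega_i$, and
\[ L(Aw_{1,j})=(L_jA)\,w_{1,j},\qquad L^*(Aw_{2,l})=(L_{p+l}^*A)\,w_{2,l}. \]
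We can write $L_i$ uniquely as a finite sum
$\sum_{d\in\mathbb Z}x^d\chi_{i,d}(x\partial)$, where the $\chi_{i,d}$ are
polynomials of degree at most the order of $L$. Since
$(x\partial)^*=-x\partial-1$,
\begin{align}\label{action}
 L_ix^\theta=\sum_d\chi_{i,d}(\theta)\,x^{\theta+d},\qquad
 L_i^*x^\theta=\sum_d\chi_{i,d}(-\theta-d-1)\,x^{\theta+d}.
\end{align}
Let $d_i$ be the largest $d$ with $\chi_{i,d}\neq 0$, and put
$\chi_i=\chi_{i,d_i}$. We say that $L$ raises the degree at $i$ by $d_i$, with
coefficient $\chi_i(\theta)$. For example, $D_i$ raises the degree at $i$ by
$-1$ with coefficient $\theta$. For $j\neq i$, the operator $D_j$ raises it by
$\delta_{ij}$, and the coefficient is the leading coefficient $\lambda_{ij}$ of
$c_i-c_j$.

\begin{lemma}\label{lem:H}
If the graph is exceptional, then $K$ commutes with a monic operator $H$ of
positive order with polynomial coefficients, and with all powers of $H$. For
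the triangle and the square we can take $H$ of order $N$.
\end{lemma}

\begin{proof}
It suffices to find $H$ such that
\begin{align}\label{Hcond}
 d_i\leq 1\quad\mbox{and}\quad\chi_{i,1}(\nu_i-1)=0\qquad\mbox{for every } i.
\end{align}
Indeed, (\ref{action}) then gives $HF\subset F$ and $H^*G\subset G$. The powers
of $H$ inherit these inclusions, and Lemma \ref{lem:rank} applies.

For the triangle and the square we take
\[ H=D_1D_2\cdots D_N+\sum_{\mbox{\scriptsize edges }\{i,j\}}
 \tau_{ij}\prod_{k\neq i,j}D_k \]
with constants $\tau_{ij}=\tau_{ji}$, and with the factors in increasing order.
Every valency is two. So the first product raises the degree by one at every
vertex. The product belonging to an edge raises it by one at the ends of that
edge and by at most zero elsewhere. Thus $d_i=1$ and
\[ \chi_{i,1}(\theta)=\Bigl(\prod_{k\neq i}\lambda_{ik}\Bigr)
 \Bigl(\theta+\sum_{k>i}\delta_{ik}
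 +\sum_{j:\,\delta_{ij}=1}\frac{\tau_{ij}}{\lambda_{ij}}\Bigr). \]
Since $\lambda_{ij}=-\lambda_{ji}$ and the graph is connected, the last sums
can be given any $N$ values that add up to zero. The graph has $N$ edges, so
$\sum_i(\nu_i-1+\sum_{k>i}\delta_{ik})=0$. Hence (\ref{Hcond}) can be achieved.

For a star we call the centre $0$ and the leaves $1,\ldots,N-1$, and we take
\[ H=D_1\cdots D_{N-1}D_0^2
 +\sum_{i=1}^{N-1}\tau_i\Bigl(\prod_{k\neq 0,i}D_k\Bigr)D_0+\tau_0D_1. \]
At a leaf $i$, only the first term and the term with $\tau_i$ raise the degree.
They raise it by one, and the coefficient of the second is a non-zero constant
times $\tau_i$. We choose $\tau_i$ so that (\ref{Hcond}) holds at $i$. At the
centre, all terms but the last raise the degree by at most $N-3\leq 1$, while
$D_1$ raises it by one with coefficient $\lambda_{01}\neq 0$. We choose
$\tau_0$ so that (\ref{Hcond}) holds there too.
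\end{proof}

\subsection{The least number of terms}

We first show that a formula with fewer than $\mu$ terms can only come from an
operator with polynomial coefficients.

\begin{lemma}\label{lem:poly}
Suppose that all $n_j$ and $m_l$ are at least $r+\mu$. Let $L\neq 0$ have order
at most $r$, and suppose that $R(L)<\mu$. Then $L$ has polynomial coefficients,
and
\begin{align}\label{count}
 R(L)\geq\sum_{i=1}^N\#\bigl\{k\in\mathbb Z: 1\leq k\leq d_i,\
 \chi_i(\nu_i-k)\neq 0\bigr\}\geq\sum_{i=1}^N\max(d_i-\deg\chi_i,0).
\end{align}
\end{lemma}

\begin{proof}
We use the fact that pairwise non-proportional exponentials of polynomials are
linearly independent over $\mathbb C(x)$.

Fix $j\leq p$. By (\ref{rank}), the polynomials $A$ with $\deg A<n_j$ and
$L(Aw_{1,j})\in F$ form a space of dimension at least $n_j-R(L)\geq r+1$. Take
$r+1$ independent ones. Their Wronskian is a non-zero polynomial, so by
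Cramer's rule each coefficient of $L$ is a combination over $\mathbb C(x)$ of
the ratios $w_{1,k}/w_{1,j}$, $k=1,\ldots,p$. For one choice of $j$ all ratios
with $k\neq j$ tend to zero as $x\to+\infty$, and for another choice they all
tend to infinity. By linear independence the coefficients of $L$ are rational.

Suppose that a coefficient has a pole at $x_0\in\mathbb C$. Then the same is
true for $L^*$, and for each of the operators $w_{1,j}^{-1}Lw_{1,j}$ and
$w_{2,l}^{-1}L^*w_{2,l}$. The coefficients of an operator of order at most $r$
are polynomial combinations of its values on $1,x,\ldots,x^r$. So each of these
$N$ operators maps some $x^k$ with $k\leq r$ to a function with a pole. The two
dimensions in (\ref{rank}) are then at least $p$ and $q$, and
$R(L)\geq N\geq\mu$. This contradiction shows that the coefficients are
polynomials.

The right-hand side of (\ref{rank}) is now a sum over the vertices. A vertex
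$j\leq p$ contributes the rank of $L_j$, as a map from the polynomials of
degree less than $n_j$ to the quotient of $\mathbb C[x]$ by these polynomials.
Consider the monomials $x^{n_j-k}$ with $1\leq k\leq\min(d_j,n_j)$ and
$\chi_j(n_j-k)\neq 0$. Their images have distinct degrees, all at least $n_j$,
so the rank is at least their number. If $d_j>n_j$, this number is at least
$n_j-r\geq\mu$, which is impossible. So it is the $j$th term of the first sum
in (\ref{count}).

At a vertex $i=p+l$ we apply the same argument to $L_i^*$. It gives
$d_i\leq m_l$. By (\ref{action}), the monomials $x^{m_l-d_i},\ldots,x^{m_l-1}$
lead to the values of $\chi_i$ at $\nu_i-1,\ldots,\nu_i-d_i$. This proves the
first inequality in (\ref{count}). The second holds because $\chi_i$ has at
most $\deg\chi_i$ zeros.
\end{proof}

The next lemma ties the numbers $d_i-\deg\chi_i$ to the graph. It uses the
formal factorization theorem: every monic differential operator with
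coefficients in $\mathbb C((1/x))$ is a product of operators $\partial-y$,
where each $y$ is a formal Puiseux series in $1/x$. See
\cite[Theorem 3.1]{PS}, applied repeatedly. We write $\deg y$ for the largest
exponent of $x$ in such a series, with $\deg 0=-\infty$.

\begin{lemma}\label{lem:factor}
Let $L\neq 0$ have polynomial coefficients, and let $\eta$ be the degree of its
leading coefficient. There are integers $r_1,\ldots,r_N\geq 0$, whose sum is
the order of $L$, such that
\begin{align}\label{beta}
 d_i-\deg\chi_i\geq\beta_i:=\eta-2r_i+\sum_{j\neq i}\delta_{ij}r_j,\qquad
 i=1,\ldots,N.
\end{align}
If $\eta=0$ and equality holds for every $i$, then $\deg\chi_i=r_i$, and the
sum of all zeros of $\chi_1,\ldots,\chi_N$ is
\begin{align}\label{fuchs}
 \sum_i\frac{r_i(r_i-1)}{2}-\sum_{i<j}\delta_{ij}r_ir_j.
\end{align}
\end{lemma}

\begin{proof}
Write $L=\ell(x)(\partial-y_1)\cdots(\partial-y_\rho)$. Then $L_i$ is obtained
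by replacing each $y_s$ by $y_s-c_i$. We apply the factors to $x^\theta$ one
after the other, with $\theta$ an indeterminate, and follow the leading term.
If $\deg(c_i-y_s)>-1$, the factor $\partial+c_i-y_s$ raises the exponent by
$\deg(c_i-y_s)$ and multiplies the coefficient by a non-zero constant.
Otherwise it lowers the exponent by one and multiplies the coefficient by a
polynomial of degree one in $\theta$. Therefore
\begin{align}\label{gamma}
 d_i-\deg\chi_i=\eta+\sum_{s=1}^\rho\gamma(c_i-y_s),\qquad
 \gamma(y)=\begin{cases}\deg y&\mbox{if }\deg y>-1,\\
 -2&\mbox{otherwise.}\end{cases}
\end{align}

For each $s$ choose a vertex $i(s)$ that minimizes $\deg(c_i-y_s)$, and let
$r_i$ be the number of $s$ with $i(s)=i$. For $i\neq i(s)$ we have
\[ 0\leq\delta_{i,i(s)}\leq\max\bigl(\deg(c_i-y_s),\deg(c_{i(s)}-y_s)\bigr)
 =\deg(c_i-y_s). \]
So $\gamma(c_i-y_s)\geq\delta_{i,i(s)}$ for $i\neq i(s)$, while
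$\gamma(c_{i(s)}-y_s)\geq-2$. Inserting these bounds in (\ref{gamma}) gives
(\ref{beta}).

Suppose that $\eta=0$ and that equality holds for every $i$. Then all these
bounds are equalities. In particular $y_s=c_{i(s)}+\xi_s/x+\cdots$ with a
constant $\xi_s$, where the dots have degree less than $-1$. Put
$\delta_{ii}=-1$ for the moment. Following the leading term once more, we find
that $\chi_i(\theta)$ is a constant multiple of
\[ \prod_{s:\,i(s)=i}\Bigl(\theta-\xi_s+\sum_{s'>s}\delta_{i(s),i(s')}\Bigr). \]
So $\deg\chi_i=r_i$, and the sum of all zeros is $\sum_s\xi_s$ plus the number
(\ref{fuchs}). Finally, $-\ell\sum_sy_s$ is the coefficient of
$\partial^{\rho-1}$ in $L$, and $\ell$ is constant. Hence $\sum_sy_s$ is a
polynomial and $\sum_s\xi_s=0$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Let the weights be as in section 5.1 and let $r\geq 1$. Suppose that the
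multi-indices are normal and that all $n_j$ and $m_l$ are at least $r+\mu$. Let
$L$ be a non-constant differential operator of order at most $r$ with smooth
coefficients on an open interval.
\begin{enumerate}
\item[\rm (a)] If the graph is not exceptional, then $R(L)\geq\mu$.
\item[\rm (b)] If the graph is exceptional, then $R(L)\geq\mu$ or $R(L)=0$. For
the triangle and the square, $R(L)=0$ holds only if $L$ is a polynomial in the
operator $H$ of Lemma {\rm\ref{lem:H}}.
\end{enumerate}
The least positive value of $R(L)$ is $\mu=\min(p+q,\kappa)$, and it is
attained by $x$ or by one of the $D_i$.
\end{theorem}

\begin{proof}
The last sentence follows from (a), (b), formula (\ref{DKformula}) and Theorem
\ref{thm:upper}. To prove (a) and (b), suppose that $R=R(L)<\mu$. By Lemmas
\ref{lem:poly} and \ref{lem:factor},
\begin{align}\label{master}
 \mu>R\geq\sum_i\max(\beta_i,0)\geq\sum_i\beta_i
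 =N\eta+\sum_i r_i(\kappa_i-2).
\end{align}
The numbers $\eta,r_1,\ldots,r_N$ are not all zero, since $L$ is not constant.

We make two observations. First, let $\kappa\geq 2$. Then (\ref{master}) gives
$\eta=0$. If only one $r_i$ were positive, we would have
$R\geq\sum_{j\neq i}\beta_j=r_i\kappa_i\geq\mu$. So at least two of the $r_i$
are positive.

Second, let $\kappa\leq 2$. A vertex of valency $\kappa$ is joined by an odd
number of edges to each vertex of the other family, so it lies on no multiple
edge. By (\ref{ultra}) all $\delta_{ij}$ are then $0$ or $1$, and the vertices
fall into classes, two vertices being adjacent exactly when their classes
differ. A largest class has $N-\kappa$ vertices.

\medskip
\emph{The case $\kappa\geq 4$.} Here (\ref{master}) gives
$R\geq 2(\kappa-2)\geq\kappa$, a contradiction.

\medskip
\emph{The case $\kappa=3$.} By (\ref{master}) we have $R=2$ and $N\geq\mu=3$.
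Moreover there are two vertices $i,j$ with $r_i=r_j=1$ and
$\kappa_i=\kappa_j=3$, and all other $r_k$ vanish. If $\delta_{ij}\geq 2$, then
(\ref{ultra}) with any third vertex gives $\kappa_i\geq 4$ or $\kappa_j\geq 4$.
So $\delta_{ij}\leq 1$. Then
$R\geq\sum_{k\neq i,j}\beta_k=6-2\delta_{ij}\geq 4$, a contradiction.

\medskip
\emph{The case $\kappa=2$.} Now $R\leq 1$. Let $C$ be a largest class, let
$i,j$ be the two vertices outside it, and put $r_C=\sum_{k\in C}r_k$. We have
$\kappa_i=\kappa_j=N-2+\delta_{ij}$.

Suppose first that this valency is at least three. Then $C$ has at least two
vertices, and (\ref{master}) gives $r_i+r_j\leq 1$. Hence $r_C\geq 1$, and we
may assume that $r_j=0$. Since $r_C\leq\beta_j\leq R$, we have $r_C=\beta_j=1$
and therefore $r_i=1$. A vertex $k\in C$ with $r_k=0$ then has $\beta_k=1$. So
$R\geq 2$, a contradiction.

Otherwise all valencies are two, and the graph is the triangle or the square.
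The $\beta_k$ are integers with sum zero, and their positive parts add up to at
most one. So they all vanish, or else the non-zero ones are a single $1$ and a
single $-1$. For the triangle the second possibility is excluded, because the
numbers $\beta_k=r_1+r_2+r_3-3r_k$ are congruent modulo three. For the square,
with classes $\{1,2\}$ and $\{3,4\}$, the differences
$\beta_1-\beta_2=2(r_2-r_1)$ and $\beta_3-\beta_4$ are even. So in the second
possibility we may assume that $(\beta_1,\ldots,\beta_4)=(1,-1,0,0)$. Then
$r_2-r_1=1$, while $\beta_3=0$ gives $r_1+r_2=2r_3$, which is impossible.

Thus all $\beta_k$ vanish, and this implies that the $r_k$ are all equal. So
$L$ has order $Nr_1>0$ and a constant leading coefficient $\ell$. The operator
$L-\ell H^{r_1}$ has lower order, and by Lemma \ref{lem:H} it gives the same
left-hand side in (\ref{defR}). If it is not constant we repeat the argument.
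We conclude that $L$ is a polynomial in $H$ and that $R=0$.

\medskip
\emph{The case $\kappa=1$.} Now $R=0$ and the graph is a star. We must show
that $N\leq 4$. Call the centre $0$ and the leaves $1,\ldots,N-1$. By
(\ref{master}),
\[ \beta_0=\eta-2r_0+\sum_{i\geq 1}r_i\leq 0,\qquad
 \beta_i=\eta-2r_i+r_0\leq 0\quad(i\geq 1), \]
and therefore
\[ 0\geq 2\beta_0+\sum_{i\geq 1}\beta_i=(N+1)\eta+(N-5)r_0. \]
If $N\geq 6$, then $\eta=r_0=0$, and $\beta_0\leq 0$ forces all $r_i$ to
vanish. This was excluded.

If $N=5$, then $\eta=0$ and all $\beta_i$ vanish. So $r_0=2k$ and
$r_1=\cdots=r_4=k$ with $k\geq 1$. By (\ref{count}) we have
$d_i\leq\deg\chi_i$, so that equality holds in (\ref{beta}) and
$d_i=\deg\chi_i=r_i$. By (\ref{count}) again, the zeros of $\chi_i$ are
$\nu_i-1,\ldots,\nu_i-r_i$. The sum of all zeros is thus
\[ \sum_ir_i\nu_i-\sum_i\frac{r_i(r_i+1)}{2}=k\nu_0-4k^2-3k, \]
where we used $\sum_i\nu_i=0$. By (\ref{fuchs}) the same sum is
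$(4k^2-3k)-8k^2=-4k^2-3k$. Hence $k\nu_0=0$, which is false. This completes the
proof.
\end{proof}

\begin{remark}
Let $w_{1,j}=e^{-V(x)+a_jx}$ and $w_{2,l}=e^{b_lx}$, where $V$ is a polynomial
of even degree $d\geq 2$ with positive leading coefficient. All multi-indices
are normal, by the argument with Chebyshev systems in \cite[Lemma 6.1]{DK}, and
\[ \mu=\min\bigl(p+q,\ (d-1)p,\ (d-1)q\bigr). \]
The case $q=1$ is the random matrix model with an external source that has $p$
distinct eigenvalues. The formula of \cite{BK,DK1} has $p+1$ terms, whereas
$\mu=\min(p+1,d-1)$ stays bounded as $p$ grows.
\end{remark}

\begin{remark}
Some restriction on the order is necessary in Theorem \ref{thm:lower}. If $M_1$
and $M_2$ are operators of order $n$ that annihilate $F$ and $G$, then
$M_2^*M_1$ has order $2n$ and commutes with $K$, whatever the graph is.
\end{remark}

\section{Non-intersecting Brownian motions}

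Let $n$ Brownian motions on the time interval $[0,1]$ be conditioned not to
meet, with $n_j$ paths leaving from $a_j$ for $j=1,\ldots,p$, and $m_l$ paths
arriving at $b_l$ for $l=1,\ldots,q$. The $a_j$ are distinct, and so are the
$b_l$. Coinciding positions are understood as a confluent limit. Write
\[ P(t,a,x)=\frac{1}{\sqrt{2\pi t}}\,e^{-(x-a)^2/(2t)}, \]
and consider the two sets of functions
\begin{align}\label{BMbasis}
 \partial_a^kP(t,a,x)\big|_{a=a_j}\quad(0\leq k<n_j),\qquad
 \partial_b^kP(1-t,b,x)\big|_{b=b_l}\quad(0\leq k<m_l).
\end{align}
They span the spaces $F$ and $G$ for the weights $P(t,a_j,x)$ and
$P(1-t,b_l,x)$. The matrix of their inner products consists of derivatives of
$P(1,a,b)$, so it does not depend on $t$. It is invertible by
\cite[Lemma 6.1]{DK}. We can therefore form biorthogonal bases $\phi_k(t,x)$
and $\psi_k(t,x)$ from (\ref{BMbasis}) with coefficients that do not depend on
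$t$. By the theorems of Karlin and McGregor \cite{KM} and Eynard and Mehta
\cite{EM}, see also \cite{Jo2}, the positions at finitely many times in $(0,1)$
form a determinantal point process with kernel
\begin{align}\label{extended}
 K(s,x;t,y)=\sum_{k=1}^n\phi_k(s,x)\psi_k(t,y)-1_{s>t}\,P(s-t,y,x).
\end{align}
The kernel of \cite{DK} is $K(x,y)=K(t,x;t,y)$.

The graph of these weights is the complete bipartite graph on $p$ and $q$
vertices. So $\mu=\min(p,q)$, and the graph is exceptional exactly when
$p+q\leq 4$. Each of the two sums in (\ref{DKformula}) now gives a formula of
its own.

\begin{corollary}\label{cor:split}
At each time $t\in(0,1)$,
\begin{align}
 \bigl(x-y-(1-t)(\partial_x+\partial_y)\bigr)K(x,y)
 &=\frac1t\sum_{j=1}^pQ_j(x)\widetilde Q_j(y),\label{half1}\\
 \bigl(x-y+t(\partial_x+\partial_y)\bigr)K(x,y)
 &=-\frac{1}{1-t}\sum_{l=1}^qQ_{p+l}(x)\widetilde Q_{p+l}(y).\label{half2}
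\end{align}
\end{corollary}

\begin{proof}
For $L=x-(1-t)\partial$ we have $L^*G\subset G$, and
$(I-K)Lf=t^{-1}\sum_j\langle f,\widetilde Q_j\rangle Q_j$ for $f\in F$. So
(\ref{split}) gives (\ref{half1}). For $L=x+t\partial$ we have $LF\subset F$,
and $(I-K^*)L^*g=(1-t)^{-1}\sum_l\langle Q_{p+l},g\rangle\widetilde Q_{p+l}$
for $g\in G$. This gives (\ref{half2}).
\end{proof}

Adding $t$ times (\ref{half1}) to $1-t$ times (\ref{half2}), we recover
(\ref{DKformula}).

We now give the Riemann-Hilbert problem that corresponds to (\ref{half1}). Put
$B(z)=\prod_{l=1}^q(z-b_l)^{m_l}$. Let $\Gamma$ be a positively oriented circle
around $b_1,\ldots,b_q$, with its $+$ side inside. We look for a $p\times p$
matrix valued function $Z$ with the following properties.
\begin{enumerate}
\item[(1)] $Z$ is analytic in $\mathbb C\setminus\Gamma$, with continuous
boundary values.
\item[(2)] For $z\in\Gamma$,
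\begin{align}\label{jumpZ}
 Z_+(z)=Z_-(z)\begin{bmatrix}
 1/B(z)&0&\cdots&0\\
 e^{(a_2-a_1)z}/B(z)&1&&0\\
 \vdots&&\ddots&\\
 e^{(a_p-a_1)z}/B(z)&0&&1\end{bmatrix}.
\end{align}
\item[(3)] As $z\to\infty$,
$Z(z)=\bigl(I_p+O(1/z)\bigr)\diag(z^{n_1},\ldots,z^{n_p})$.
\end{enumerate}

\begin{theorem}\label{thm:BM}
For all starting points, endpoints and multiplicities, the problem for $Z$ has
a unique solution. Let $\Sigma$ be a vertical line, oriented upwards, that does
not meet $\Gamma$, and put
\[ S(t,x;u)=\frac{(u-x)^2}{2(1-t)}-\frac{u^2}{2}. \]
Then for all $s,t\in(0,1)$ and $x,y\in\mathbb R$,
\begin{align}
 K(s,x;t,y)={}&-1_{s>t}\,P(s-t,y,x)
 +\frac{1}{(2\pi i)^2\sqrt{(1-s)(1-t)}}\int_\Sigma du\oint_\Gamma dv\,
 \frac{e^{S(s,x;u)-S(t,y;v)}}{u-v}\nonumber\\
 &\times\begin{bmatrix}e^{-a_1v}&0&\cdots&0\end{bmatrix}Z_-^{-1}(v)Z(u)
 \begin{bmatrix}e^{a_1u}&\cdots&e^{a_pu}\end{bmatrix}^T.\label{double}
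\end{align}
\end{theorem}

\begin{proof}
We apply sections 2--4 with the polynomial $B$, with the weights
$w_{1,j}(x)=e^{-x^2/2+a_jx}$, and with no weights in the second family. The
space $F$ is then spanned by the functions $\phi_k(1,\cdot)$. The values of the
functionals (\ref{basisG2}) on the first set in (\ref{BMbasis}), taken at
$t=1$, form the invertible matrix considered above. So the data are normal, and
Theorem \ref{thm:RH} gives a polynomial matrix $Y=E$ of size $p$.

The jump matrix in (\ref{jumpZ}) is the matrix $T$ of (\ref{defT}). By Lemma
\ref{lem:det}, the function that equals $Y$ outside $\Gamma$ and $YT$ inside
solves the problem for $Z$. Conversely, let $Z$ be a solution. The matrix
$T^{-1}$ is entire, so $Z$ outside and $ZT^{-1}$ inside define an entire
function. It satisfies conditions (3) and (4) of section 3, and therefore
equals $Y$. This proves uniqueness.

Let $K_1$ be the projection for these data, and take $h(v)=P(1-t,v,y)$. The
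functionals (\ref{basisG2}) map $h$ to the second set in (\ref{BMbasis}),
evaluated at $y$. Hence $(K_1h)(u)=\sum_k\phi_k(1,u)\psi_k(t,y)$, and Theorem
\ref{thm:kernel} gives
\begin{align}\label{timeone}
 \sum_{k=1}^n\phi_k(1,u)\psi_k(t,y)=\frac{1}{2\pi i}\oint_\Gamma
 \frac{P(1-t,v,y)}{w_{1,1}(v)(u-v)}
 \begin{bmatrix}1&0&\cdots&0\end{bmatrix}Z_-^{-1}(v)Z(u)\,\vec w_1(u)^T\,dv
\end{align}
for real $u$ outside $\Gamma$. By analytic continuation this holds for all $u$
outside $\Gamma$.

It remains to go back from time $1$ to time $s$. For $0<s<1$, evaluation of a
Gaussian integral shows that
\[ P(s,a,x)=\frac{1}{i\sqrt{2\pi(1-s)}}\int_\Sigma
 e^{(u-x)^2/(2(1-s))}P(1,a,u)\,du. \]
Differentiating with respect to $a$, we see that the same transform takes
$\phi_k(1,u)$ to $\phi_k(s,x)$. We apply it to (\ref{timeone}) and obtain
(\ref{double}). The double integral converges absolutely, since $Z$ grows
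polynomially and $e^{S(s,x;u)}$ has Gaussian decay on $\Sigma$.
\end{proof}

Reversal of time interchanges the starting points and the endpoints, and it
replaces (\ref{extended}) by $K(1-t,y;1-s,x)$. So we may always assume that
$p\leq q$, and then $Z$ has size $\min(p,q)$.

\begin{remark}
For $p=1$ we have $Z=B$ outside $\Gamma$, and (\ref{double}) is the scalar
double integral of \cite{BH,Jo1,TW2}. For $p\geq 2$, divide the first column of
$Z$ by $B$ outside $\Gamma$. The corner entry of the jump matrix becomes $1$,
and the first exponent at infinity becomes $-(n_2+\cdots+n_p)$. Up to the order
of rows and columns, this is the Riemann-Hilbert problem of \cite{VAGK} for
multiple orthogonal polynomials of type I with the $p-1$ weights
$e^{(a_j-a_1)z}/B(z)$ on $\Gamma$. In particular, for two starting points and
any endpoints, the space-time kernel is built from ordinary orthogonal
polynomials for the single complex weight $e^{(a_2-a_1)z}/B(z)$.
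\end{remark}

For $s=t$, the factors $e^{S(t,x;u)}$ and $e^{-S(t,y;v)}$ in (\ref{double}) are
eigenfunctions of $x-(1-t)\partial$ and of its transpose, with eigenvalues $u$
and $v$. Our last result shows that, for large multiplicities, other
differential operators do not lead to smaller matrices.

\begin{corollary}\label{cor:size}
Fix $t\in(0,1)$ and $r\geq 1$, with $r\leq 3$ if $p=q=2$. Suppose that all
$n_j$ and $m_l$ are at least $r+\min(p,q)$. Let $L$ be a non-constant
differential operator of order at most $r$ with smooth coefficients on an open
interval $J$. Suppose that
\[ K(x,y)=\int_{\Sigma_1}\int_{\Sigma_2}\Phi(x,u)\Psi(y,v)\,
 \frac{\sum_{k=1}^Rf_k(u)g_k(v)}{u-v}\,dv\,du,\qquad x,y\in J, \]
where $L_x\Phi=u\Phi$ and $L_y^*\Psi=v\Psi$, and that $L_x$ and $L_y^*$ may be
taken under the integral signs, with absolutely convergent results. Then
$R\geq\min(p,q)$.
\end{corollary}

\begin{proof}
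If $\min(p,q)=1$ the claim holds because $K\neq 0$. Let $p,q\geq 2$. The
operator $L_x-L_y^*$ multiplies the integrand by $u-v$, after which the double
integral splits into $R$ products. So $R\geq R(L)$. If $p+q\geq 5$, the graph
is not exceptional and Theorem \ref{thm:lower}(a) applies. If $p=q=2$, the
graph is the square. Then $L$ is not a polynomial in the fourth order operator
$H$, and Theorem \ref{thm:lower}(b) applies.
\end{proof}

Under these assumptions, a double integral of this kind with a scalar integrand
is therefore possible only if there is a single starting point or a single
endpoint.

\end{document}
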